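# A Short Proof of Identifiability for Jacobian Volume Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering latent components from an unknown nonlinear mixture is impossible without further structure. Nguyen and Fu state that it becomes possible when the gradients of the mixing function are *sufficiently diverse*: every maximizer of their Jacobian volume criterion (J-VolMax) returns the components up to order and invertible scalar maps. We give a short, self-contained proof. The convex geometry reduces to one chain of inequalities and the fact that an integer vector of length one is a signed coordinate vector. The original proof also relies on a comparison decoder whose existence does not follow from the diversity condition. We remove this premise by showing that an optimal decoder is optimal at every individual point. The theorem is thus proved for arbitrary point-dependent weights.

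## 1 Introduction

In a nonlinear mixture model one observes

$$x=f(s),\qquad s\in\mathbb R^d,\quad x\in\mathbb R^m,\quad m\ge d. \tag{1}$$

The latent vector $s$ is random with support $\mathcal S$, and $f$ is an unknown diffeomorphism onto its image. The task is to recover the coordinates of $s$ from observations in $\mathcal X=f(\mathcal S)$.

Independence of the coordinates is not enough for this [2]. Positive results use auxiliary variables [3], or structure such as sparsity in the Jacobian $J_f$ [4]. Nguyen and Fu [1] assume instead that the rows of $J_f(s)$ are well spread in a weighted $L_1$ ball. They call this *sufficiently diverse influence* (SDI). Their main result [1, Theorem 3.2] says that, under SDI, maximizing the Jacobian volume of a constrained autoencoder identifies $s$.

**Open Question.** The proof in [1] imports a determinant bound, passes repeatedly through polar sets, and then upgrades an almost-everywhere conclusion. It also takes for granted that the SDI weights can be absorbed into a change of coordinates. Is there a direct argument that covers the theorem as stated?

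**Contributions.** We give such an argument, using no lemma from [1] or from matrix factorization.

- The geometric part becomes one display and an integrality observation (Lemma B.1). In the situation treated in [1], this and a short closing argument are the whole proof.
- Two short calculus lemmas (Lemmas B.2 and B.3) remove the premise on the weights. They also make the almost-everywhere stage unnecessary.

**Notation.** See Appendix A.

## 2 Background

**From Scattered Factors to Scattered Gradients.** Tatli and Erdogan [5] showed that determinant maximization identifies a matrix factor whose columns are sufficiently scattered in the $L_1$ ball. SDI imposes their condition on the rows of $J_f(s)$, after division by weights $w_1(s),\dots,w_d(s)$. At a single point, J-VolMax is therefore a linear problem. What the nonlinear setting adds is that Jacobians at different points cannot be chosen independently.

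**The Comparison Step.** The proof of [1, Lemma B.2] handles this by introducing an element-wise change of coordinates with Jacobian proportional to $\operatorname{diag}(w(s))$. The resulting decoder solves all the linear problems at once, and any optimum must match it. Such a map can exist only if each $w_k$ depends on $s_k$ alone. SDI does not imply this: Appendix C gives an example with $w_1=w_2=s_1$.

## 3 Proposed Approach: Pointwise Optimality

### 3.1 Sufficiently Diverse Influence

For positive weights $w$, let $\mathcal B^w=\{z:\sum_k|z_k|/w_k\le1\}$. Its inscribed ellipsoid of maximal volume is $\mathcal E^w=\{z:\sum_k z_k^2/w_k^2\le 1/d\}$. Put $K=\operatorname{conv}\{\nabla f_1(s),\dots,\nabla f_m(s)\}$.

> **Assumption 3.1 (SDI at $s$ [1]).** For some positive weights $w=w(s)$,
>
> 1. $\mathcal E^w\subseteq K\subseteq\mathcal B^w$, and
> 2. $K^*\cap\operatorname{bd}((\mathcal E^w)^*)=\{(\pm1/w_1,\dots,\pm1/w_d)\}$.

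**SDI as an Inequality.** Throughout, $|v|$ is the Euclidean norm of a vector and $\|M\|$ is the largest $L_1$ norm of a row of the matrix $M$. Set $W=\operatorname{diag}(w(s))$ and $Z=J_f(s)W^{-1}$. The inclusion $K\subseteq\mathcal B^w$ says that $\|Z\|\le1$. Moreover,

$$\|Zv\|_\infty\le1\ \Longrightarrow\ |v|^2\le d,\quad\text{with equality only if } v\in\{\pm1\}^d. \tag{2}$$

Indeed, the premise gives $W^{-1}v\in K^*\subseteq(\mathcal E^w)^*=\{u:|Wu|^2\le d\}$, and Condition 2 gives the equality case. We use nothing else about SDI.

### 3.2 Learning Criterion

For a fixed $C>0$, J-VolMax chooses a decoder $\hat f:\mathbb R^d\to\mathbb R^m$ and an encoder $\hat g:\mathbb R^m\to\mathbb R^d$ to

$$
\begin{aligned}
\text{maximize}\quad&\mathbb E\log\det\big(J_{\hat f}(\hat g(x))^\top J_{\hat f}(\hat g(x))\big)\\
\text{subject to}\quad&\|J_{\hat f}(\hat g(x))\|\le C\quad\text{and}\quad \hat f(\hat g(x))=x\qquad\text{for all }x\in\mathcal X .
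\end{aligned}\tag{3}
$$

**Conventions.** We spell out two conventions on which the proof in [1] also relies.

*(i) Functions.* All maps are $C^1$. The learners are universal, meaning that (3) ranges over all $C^1$ pairs. A pair with objective $-\infty$ does not count as optimal.

*(ii) Domain.* The "continuous domain" of [1] satisfies $\Omega\subseteq\mathcal S\subseteq\overline\Omega$, where $\Omega$ is a connected open set whose slices $\Omega\cap\{s_k=t\}$ are connected. Every convex set with nonempty interior qualifies, including $\mathbb R^d$. Appendix C shows that the slices cannot be ignored.

**Identifiability Result.**

> **Theorem 3.2 (stated in [1]).** Let model (1) satisfy Assumption 3.1 at every $s\in\mathcal S$, and let $(\hat f,\hat g)$ be any optimal solution of (3). Then there are a permutation $\pi$ and invertible (in fact strictly monotone) scalar functions $\rho_i$ such that
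> $$[\hat g(f(s))]_i=\rho_i(s_{\pi(i)})\qquad\text{for all } s\in\mathcal S,\ i=1,\dots,d.$$

The argument has three steps. First, the chain rule makes the learned Jacobian proportional to $ZA$ for a square matrix $A$ with $\|ZA\|=1$. By (2), $|\det A|\le1$, with equality only for signed permutations. Second, $|\det A|\ge1$, since otherwise a change of latent coordinates would improve the objective. Third, connectedness fixes the permutation. Appendix B contains the complete proof.

The second step rests on a simple fact. Stretching a layer of probability $O(\delta)$ by a factor $1/\delta$ costs only $O(\delta\log(1/\delta))$ in (3). One can therefore make room for a local improvement at almost no cost.

## 4 Related Works

**Volume Criteria in Matrix Factorization.** The statement of Lemma B.1 is in substance due to Tatli and Erdogan [5, Theorem 3]. Hu and Huang [6] prove a related result for dictionary learning. Bounding a determinant through sign vectors, Hadamard's inequality and the inequality of means is customary in that literature. We treat the equality case by integrality, so orthogonality is never needed.

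**Corrugations and Local Variations.** Lemma B.2 uses a corrugation in the tradition of Nash [7] and Gromov [8]; see [9] for sawtooth corrugations between spaces of equal dimension. Lemma B.3 is in the spirit of Weierstrass's necessary condition in the calculus of variations. Cutting off a linear map to obtain a compactly supported diffeomorphism is also classical [10].

**Nonlinear Identifiability.** Fixing the permutation by continuity follows [1, 3]. J-VolMax is discussed in later work [11, 12], but we know of no other proof of Theorem 3.2.

## 5 Conclusion

Identifiability of J-VolMax comes from two opposite bounds on one determinant. SDI gives the upper bound and its equality case. Optimality gives the lower bound.

**Limitations and Future Works.** The theorem describes optimal solutions and does not assert that they exist. Appendix C shows that they can exist only when each $w_k$ depends on $s_k$ alone. The premise used in [1] is thus a consequence of having an optimum. It would be useful to understand near-optimal solutions in the remaining cases. We do not treat the finite-sample result [1, Theorem 3.3].

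## Appendix A Preliminaries

**Notation.** The coordinate vectors are $e_k$, and $\mathbf 1=\sum_ke_k$. The polar of $K$ is $K^*=\{u:u^\top z\le1\text{ for all }z\in K\}$. The norm $\|M\|=\max_i\sum_j|M_{ij}|$ is the operator norm from $\ell_\infty$ to $\ell_\infty$, so it is submultiplicative.

**Standard Facts.** We use three textbook results.

- *Hadamard's inequality:* $|\det A|$ is at most the product of the Euclidean norms of the columns of $A$, and likewise for the rows.
- *Hadamard's inverse function theorem:* a smooth map $\mathbb R^d\to\mathbb R^d$ whose Jacobian is everywhere invertible, with uniformly bounded inverse, is a diffeomorphism.
- *Lebesgue's theorem:* a monotone function is differentiable almost everywhere.

## Appendix B Proof of Theorem 3.2

The first lemma contains all the geometry.

> **Lemma B.1.** Let $Z$ satisfy (2), and let $A$ be a $d\times d$ matrix with $\|ZA\|\le1$. Then $|\det A|\le1$, with equality only if $A$ is a signed permutation matrix.

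*Proof.* For each $u\in\{\pm1\}^d$ we have $\|ZAu\|_\infty\le1$, so $|Au|^2\le d$. Cross terms cancel on averaging over $u$. Hadamard's inequality and the inequality of means therefore give

$$|\det A|^{2/d}\le\Big(\prod_k|Ae_k|^2\Big)^{1/d}\le\frac1d\sum_k|Ae_k|^2=\frac1{2^d}\sum_{u}\frac{|Au|^2}{d}\le1 .$$

If $|\det A|=1$, equality holds throughout. Then every column has length one, and by (2) every $Au$ is a sign vector. So $Ae_k=\frac12\big(A\mathbf 1-A(\mathbf 1-2e_k)\big)$ is an integer vector of length one, that is, some $\pm e_j$. Since $A$ is invertible, it is a signed permutation matrix. ∎

The next lemma says that, as far as (3) is concerned, latent coordinates can be rescaled by a variable factor $a(y)$. This holds even though $a(y)I$ is usually not a Jacobian.

> **Lemma B.2.** Let $Y$ be a random vector in $\mathbb R^d$, and let $a:\mathbb R^d\to(0,\infty)$ be continuous and equal to $1$ outside a compact set. For every $\varepsilon>0$ there is a smooth diffeomorphism $\phi$ of $\mathbb R^d$, with bounded Jacobian, such that
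> $$\|J_\phi^{-1}\|\le 1/a\ \text{ everywhere},\qquad \mathbb E\log|\det J_\phi(Y)|\le \mathbb E\log a(Y)^d+\varepsilon .$$

*Proof.* Put $M=4\max a$ and $L=M/\min a$, and let $0<\eta<1$. By mollification, choose a smooth $b$, constant outside a compact set, with $(1+\eta)a\le b\le(1+3\eta)a$. Choose a smooth $1$-periodic function $q$ with mean one that vanishes on $[\eta,1]$ and satisfies $0\le q\le2/\eta$. The sawtooth $\tau(t)=\int_0^t(q-1)$ is bounded. For $n\ge1$ and $t\in[0,1]$, define

$$\phi_k(y)=My_k+\tfrac1n\big(M-b(y)\big)\,\tau(ny_k+t).$$

Then $J_\phi=D+R$, where $D$ is diagonal with entries $b+(M-b)\,q(ny_k+t)\ge b$, and $R=O(1/n)$ uniformly in $y$ and $t$. Fix $n$ so large that $\|R\|\le\eta a$. Then $\|J_\phi v\|_\infty\ge a\|v\|_\infty$ for all $v$. This is the first inequality, and Hadamard's theorem makes $\phi$ a diffeomorphism.

Row $k$ of $J_\phi$ has $L_1$ norm at most $a(1+4\eta)\big(1+Lq(ny_k+t)\big)$. Bounding the determinant by the product of these norms gives

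$$\int_0^1\mathbb E\log\frac{|\det J_\phi(Y)|}{a(Y)^d}\,dt\le d\big(4\eta+\eta\log(1+2L/\eta)\big).$$

The right side is below $\varepsilon$ for small $\eta$, so some $t$ gives the second inequality. ∎

We deduce that an optimal decoder admits no linear improvement at any point. SDI plays no part in this.

> **Lemma B.3.** Let $(\hat f,\hat g)$ be optimal for (3), write $F=J_{\hat f}$, and let $y_0\in\hat g(\mathcal X)$ with $F(y_0)\ne0$. If a $d\times d$ matrix $B$ satisfies $\|F(y_0)B\|\le\|F(y_0)\|$, then $|\det B|\le1$.

*Proof.* Put $Y=\hat g(x)$. For a diffeomorphism $\psi$ of $\mathbb R^d$, the pair $(\hat f\circ\psi^{-1},\psi\circ\hat g)$ still reconstructs $x$, and its decoder Jacobian is $F(Y)J_\psi(Y)^{-1}$. The objective changes by $-2\,\mathbb E\log|\det J_\psi(Y)|$. By optimality, no $\psi$ satisfies both

$$\|FJ_\psi^{-1}\|\le C\ \text{ on }\hat g(\mathcal X)\qquad\text{and}\qquad\mathbb E\log|\det J_\psi(Y)|<0. \tag{4}$$

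Suppose that $|\det B|>1$. We construct such a $\psi$.

Translate so that $y_0=0$. Changing the sign of a column of $B$ does not affect $\|FB\|$, so assume $\det B>1$. By continuity there are $\gamma,r>0$ such that

$$F\neq0\quad\text{and}\quad\|FB\|^d\le e^{-\gamma}\,\|F\|^d\det B\qquad\text{on }\{|y|\le r\}.$$

Decrease $r$ so that the distribution function of $|Y|$ is differentiable at $r$. Then $\mathbb P(r-\delta\le|Y|\le r)=O(\delta)$ as $\delta\to0$. Also $\mathbb P(|Y|<r)>0$, because $\mathcal S$ is the support of $s$ and $\hat g\circ f$ is continuous.

*Inserting $B$.* There are $c\in(0,1)$ and a smooth diffeomorphism $\chi$ with $\chi(y)=B^{-1}y$ for $|y|\le cr$ and $\chi(y)=y$ for $|y|\ge r$. To obtain it, write $B^{-1}=e^{X_1}e^{X_2}$ by polar decomposition. Then compose the time-one flows of the fields $\beta(y)X_jy$, where $\beta$ is a smooth cutoff supported in $\{|y|<r\}$ and equal to $1$ near $0$.

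Take a smooth $\lambda$ equal to $c$ on $[0,r-\delta]$ and to $1$ on $[r,\infty)$, with $0\le\lambda'\le2/\delta$. The radial map $y\mapsto\lambda(|y|)y$ is a diffeomorphism. Its Jacobian is symmetric, with eigenvalues $\lambda$ and $\lambda+|y|\lambda'$, which lie in $[c,1+2r/\delta]$. Set

$$\xi(y)=\chi\big(\lambda(|y|)\,y\big),\qquad a=\|FJ_\xi^{-1}\|\,/\,\|F\|\ \text{ for }|y|\le r,\qquad a=1\ \text{ for }|y|>r.$$

Since $J_\xi=I$ for $|y|\ge r$, the function $a$ is continuous and positive, and $\|FJ_\xi^{-1}\|=a\|F\|$ everywhere. Consider $\ell=\log(a^d|\det J_\xi|)$.

- For $|y|<r-\delta$ we have $J_\xi=cB^{-1}$. The factor $c$ cancels in $\ell$, and $\ell\le-\gamma$.
- For $r-\delta\le|y|\le r$ we have $a\le\|J_\xi^{-1}\|=O(1)$ and $\|J_\xi\|=O(1/\delta)$, as $\chi$ and $c$ do not depend on $\delta$. Hence $\ell\le O(\log(1/\delta))$.
- For $|y|>r$ we have $\ell=0$.

Thus $\mathbb E\,\ell(Y)\le-\gamma\,\mathbb P(|Y|<r-\delta)+O(\delta\log(1/\delta))$. Fix $\delta$ so small that this is negative.

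*Restoring the constraint.* Apply Lemma B.2 to $\xi(Y)$ and $a\circ\xi^{-1}$, with $0<\varepsilon<-\mathbb E\,\ell(Y)$. The map $\psi=\phi\circ\xi$ satisfies

$$\|FJ_\psi^{-1}\|\le\|FJ_\xi^{-1}\|/a=\|F\|,\qquad \mathbb E\log|\det J_\psi(Y)|\le\mathbb E\,\ell(Y)+\varepsilon<0 .$$

Since $\|F\|\le C$ on $\hat g(\mathcal X)$, this gives (4), a contradiction. ∎

**Proof of Theorem 3.2.** Let $h=\hat g\circ f$, fix $s\in\Omega$, and write $F=J_{\hat f}(h(s))$. Differentiating $f=\hat f\circ h$ gives $J_f=FJ_h$. As $J_f$ has rank $d$, the matrix $J_h$ is invertible and $F\ne0$. Put

$$A=WJ_h^{-1}/\|F\|,\qquad\text{so that}\qquad F=\|F\|\,ZA .$$

Then $\|FA^{-1}\|=\|F\|\,\|Z\|\le\|F\|$, and Lemma B.3 gives $|\det A|\ge1$. Since $\|ZA\|=1$, Lemma B.1 shows that $A$ is a signed permutation matrix. Hence $J_h(s)$ has exactly one nonzero entry in each row and column.

The open sets $\{s\in\Omega:\partial_{\pi(i)}h_i(s)\ne0\text{ for all }i\}$, indexed by permutations $\pi$, therefore partition $\Omega$. By connectedness one of them is all of $\Omega$. For that $\pi$, the function $h_i$ has zero derivative along each connected slice $\Omega\cap\{s_{\pi(i)}=t\}$, so it takes a constant value $\rho_i(t)$ there. Since $\rho_i'=\partial_{\pi(i)}h_i\ne0$, the function $\rho_i$ is strictly monotone on the interval over which $s_{\pi(i)}$ ranges. By continuity of $h$, the identity $h_i(s)=\rho_i(s_{\pi(i)})$ extends to $\mathcal S\subseteq\overline\Omega$, with $\rho_i$ defined by its limit at any endpoint that is attained. ∎

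## Appendix C Additional Remarks

These remarks are not needed for the proof.

**The Case Treated in [1].** Suppose, as [1] does, that some feasible pair has decoder Jacobian $CZ(s)$ at every $s$. Then Lemmas B.2 and B.3 can be skipped. Write the optimal decoder Jacobian as $CZA$ with $A=WJ_h^{-1}/C$. Lemma B.1 gives $\log|\det A|\le0$, and optimality gives $\mathbb E\log|\det A|\ge0$. The function $|\det A|$ is continuous, being the ratio of the two Jacobian volumes, so it equals $1$ on $\mathcal S$. Thus $A$ is a signed permutation matrix, and the last paragraph of Appendix B finishes the proof.

**SDI Does Not Provide the Comparison Map.** Let $\mathcal S=[1,5/4]\times[0,1]$. Let the six coordinates of $f$ be $\pm s_1^2/2$ and $\pm(s_1-1)^2/2\pm s_2$, with all choices of signs. This is an embedding, because $s$ is an affine function of $f(s)$. The gradients are $(\pm s_1,0)$ and $(\pm(s_1-1),\pm1)$, so

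$$K=\{z:|z_1|+|z_2|\le s_1,\ |z_2|\le1\},\qquad K^*=\operatorname{conv}\{(\pm1,\pm1)/s_1,\ (0,\pm1)\}.$$

Since $s_1<\sqrt2$, SDI holds with $w=(s_1,s_1)$. These weights are forced, since Condition 1 makes $\mathcal E^w$ the unique ellipsoid of maximal volume in $K$. A map $T$ with $J_T=W/C$ would have $\partial_1T_2=0$ and $\partial_2T_2=s_1/C$, which is impossible.

**When an Optimum Can Exist.** At an optimum, $\|F\|=C$ on $h(\Omega)$. To see this, suppose $\|F(y_0)\|<C$. Choose a continuous $a$ with $0<a\le1$, equal to $1$ outside a small ball around $y_0$, such that $a(y_0)<1$ and $\|F\|\le Ca$ on that ball. Lemma B.2 then yields a map satisfying (4), a contradiction. The proof of Theorem 3.2 now gives

$$|\rho_i'(s_{\pi(i)})|=w_{\pi(i)}(s)/C\qquad\text{on }\Omega.$$

So each $\rho_i$ is determined up to sign and translation, and an optimum exists only if each $w_k$ depends on $s_k$ alone. In particular, the preceding example has none.

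**The Role of Connected Slices.** Let $s$ have a density with support $\{s_1\le0\}\cup\{|s_2|\ge1\}\subset\mathbb R^2$, a connected set. Take $f=(T,-T)$ with

$$T(s)=\big(s_1+\beta(s_2)\max(s_1,0)^2,\ s_2\big),$$

where $\beta\ge0$ is smooth, equal to $0$ for $s_2\le-1$ and to $1$ for $s_2\ge1$. On the support $J_T$ is diagonal, and SDI holds with $W=J_T$. The pair $\hat g(x)=(x_1,x_2)/C$, $\hat f(y)=C(y,-y)$ has decoder Jacobian $CZ$, so it is optimal by Lemma B.1. Yet $T_1(1,1)\ne T_1(1,-1)$, so its first learned component depends on both latent variables. Some condition such as convention (ii) is therefore needed in any proof of the theorem.
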